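# Optimally Compressed Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed maximum likelihood (CML) applies maximum likelihood to a compressed sample. Suppose the compressed sample takes $m$ values and determines a functional to accuracy $\varepsilon$ with failure probability $\delta$. The CML plug-in is then known to reach accuracy $2\varepsilon$ with failure probability at most $m\delta$. We show that merging suitable values of the compressor, independently of the functional, lowers this to $11\sqrt m\,\delta$. In the worst case, no plug-in estimator does better by more than a constant factor.

Our general theorem contains the main theorem of Hao and Orlitsky (2021) and also covers continuous samples. For a model with Shtarkov sum $S$, it gives failure probability $11\sqrt{S\delta}$ at accuracy $2\varepsilon$. A second construction gives $4S\delta$ at accuracy $16\varepsilon$. Both bounds are optimal up to constant factors.

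## 1. Introduction

Maximum likelihood (ML) returns the distribution that best explains the data, and this single distribution can be plugged into any quantity of interest. The method can, however, be misled by irrelevant detail. As Le Cam (1990) emphasized, discarding part of the data may repair it.

For example, let $p$ be uniform on $\{1,\dots,2000\}$. For each $i$ in this set, let $q_i$ put mass $0.001$ on $i$ and the rest on $0$. Checking whether a single draw is zero distinguishes $p$ from all the $q_i$ with error probability $0.001$. Yet ML never returns $p$. If the nonzero outcomes are first merged into one, ML returns $p$ whenever $p$ is the truth.

We determine how much such merging can achieve in *functional estimation*. Let $\mathcal P$ be a collection of distributions on a space $\mathcal Z$, and let $f$ map $\mathcal P$ to a pseudo-metric space $(\mathcal Q,d)$. Write $d_f(p,q):=d(f(p),f(q))$. A *compressor* is a possibly randomized map $\varphi:\mathcal Z\to\Phi$, and elements of $\Phi$ are called *patterns*. Given $Z\sim p$, the CML estimate $p_\varphi$ is a member of $\mathcal P$ under which the observed pattern is most probable.

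### 1.1. Known Guarantees of CML

Hao and Orlitsky (2021) assess a compressor by two criteria.

- It is *$(m,\gamma)$-typical* if every $p\in\mathcal P$ gives probability at least $1-\gamma$ to some set of $m$ patterns.
- It *enables $(\varepsilon,\delta)$-learning* of $f$ if some map $\mathcal A:\Phi\to\mathcal Q$ satisfies
$$\Pr_{Z\sim p}\big(d(f(p),\mathcal A(\varphi(Z)))>\varepsilon\big)\le\delta\qquad\text{for all }p\in\mathcal P .$$

Their main theorem extends an argument of Acharya et al. (2017a), which treated the case $m=|\Phi|$, $\gamma=0$.

**Lemma 1** (Hao and Orlitsky, 2021, Theorem 1). *If $\varphi$ is $(m,\gamma)$-typical and enables $(\varepsilon,\delta)$-learning of $f$, then for every $p\in\mathcal P$,*
$$\Pr\big(d_f(p,p_\varphi)>2\varepsilon\big)\le\gamma+m\delta .$$

The estimate $p_\varphi$ does not depend on $f$, so it competes with a specialized estimator for every functional. The price is the factor $m$, which is infinite for continuous samples.

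Sharper results are known for one particular compressor, the profile of $n$ i.i.d. observations (Orlitsky et al., 2004). Hao and Orlitsky (2020) obtain a distribution-dependent factor through the profile entropy. Han and Shiragur (2021) use chaining to obtain failure probability $\delta^{1-c}\exp(O(n^{1/3+c}))$ for every fixed $c>0$, at accuracy $(2+o(1))\varepsilon$. Han (2021) shows that the exponent $1/3$ cannot be lowered. For general compressors, Lemma 1 is the best bound we know of.

### 1.2. Coarsened Compressors

A *coarsening* $\psi$ of $\varphi$ is specified by a partition of $\Phi$ into *cells*, and reports the cell that contains $\varphi(Z)$. For $C\subseteq\Phi$, write $q(C):=\Pr_{Z\sim q}(\varphi(Z)\in C)$. When cell $C$ is observed, the CML estimate is
$$p_\psi:=\arg\max_{q\in\mathcal P}q(C).$$
The coarsenings in our two main theorems depend on the model and on $\delta$. They do not depend on $f$, $d$, $\varepsilon$ or $\mathcal A$.

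## 2. Main Results

### 2.1. Coarsening for Learning

Fix $\delta\in(0,1)$. We use two measures of the complexity of a set $B\subseteq\Phi$.

**Effective size.** The *Shtarkov measure* $\mu$ is the smallest measure on $\Phi$ with $\mu\ge q$ for all $q\in\mathcal P$. Its total mass $S:=\mu(\Phi)$ is the *Shtarkov sum*, and $\log S$ is the worst-case redundancy of the compressed model (Shtarkov, 1987).

A pattern $u$ is *heavy* if $q(\{u\})>\delta$ for some $q\in\mathcal P$. Let $H$ be the set of heavy patterns. The *effective size* of $B$ is
$$m_\delta(B):=|B\cap H|+\frac{\mu(B\setminus H)}{\delta},$$
taken to be infinite if $B\cap H$ is infinite. For countable $B$, it equals $\sum_{u\in B}\min\{1,\sup_q q(\{u\})/\delta\}$. In all cases,
$$m_\delta(B)\le\min\{|B|,\ \mu(B)/\delta\}.\tag{1}$$

To let typical sets vary with $p$, we fix an arbitrary partition $\mathcal B$ of $\Phi$ into *blocks*. A countable collection $\mathcal T\subseteq\mathcal B$ is *$\gamma$-typical for $p$* if its union has $p$-probability at least $1-\gamma$.

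**Theorem 1.** *For every $\mathcal P$, $\varphi$, $\mathcal B$ and $\delta$, there is a coarsening $\psi$ of $\varphi$ with the following property. Whenever $\varphi$ enables $(\varepsilon,\delta)$-learning of a functional $f$, and $\mathcal T$ is $\gamma$-typical for $p\in\mathcal P$,*
$$\Pr\big(d_f(p,p_\psi)>2\varepsilon\big)\le\gamma+\delta\sum_{B\in\mathcal T}\min\Big\{|B|,\ 11\sqrt{m_\delta(B)}\Big\}.$$

When the blocks are singletons, $\psi=\varphi$ and we recover Lemma 1. Taking one large block and applying (1) gives the following.

**Corollary 1.** *Each of the following bounds on $\Pr(d_f(p,p_\psi)>2\varepsilon)$ is achieved by one coarsening $\psi$, for all $p\in\mathcal P$ and all $f$ for which $\varphi$ enables $(\varepsilon,\delta)$-learning:*

1. *$\gamma+11\sqrt m\,\delta$, if some fixed set of $m$ patterns has probability at least $1-\gamma$ under every member of $\mathcal P$;*
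2. *$11\sqrt{S\delta}$.*

**Separation.** Two collections $U,V\subseteq\mathcal P$ are *separated* if some $E\subseteq\Phi$ satisfies $q(E^c)\le\delta$ for all $q\in U$ and $q(E)\le\delta$ for all $q\in V$. We apply the same term to two distributions. Let
$$\mathcal P_B:=\{q\in\mathcal P:q(B)>\delta\},$$
and let $N_\delta(B)$ be the largest number of pairwise separated members of $\mathcal P_B$.

Two distributions that both put mass above $\delta$ on the same pattern are not separated. Hence $N_\delta(B)\le1$ for a singleton $B$. The number $N_\delta(\Phi)$ can be finite even when $S$ is infinite.

As in Hao and Orlitsky (2021), for $\beta\in(0,1]$, a *$\beta$-approximate CML* $\tilde p_\psi$ attains at least $\beta$ times the maximum likelihood.

**Theorem 2.** *For every $\mathcal P$, $\varphi$, $\mathcal B$ and $\delta$, there is a coarsening $\psi$ such that, for $f$, $p$ and $\mathcal T$ as in Theorem 1, every $\beta$-approximate CML satisfies*
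$$\Pr\big(d_f(p,\tilde p_\psi)>16\varepsilon\big)\le\gamma+\frac{\delta}{\beta}\sum_{B\in\mathcal T}\max\{1,N_\delta(B)\}.$$

Let $R:=\inf_\nu\sup_{q\in\mathcal P}\mathrm{KL}(q\,\|\,\nu)$, with $\nu$ ranging over distributions on $\Phi$, be the average redundancy of the compressed model.

**Corollary 2.** *For $\mathcal B=\{\Phi\}$, the coarsening of Theorem 2 satisfies*
$$\Pr\big(d_f(p,p_\psi)>16\varepsilon\big)\le\min\{4S,\ 8e^{2R}\}\cdot\delta .$$

### 2.2. Optimality of CML

A *plug-in rule* is any possibly randomized map from $\Phi$ to $\mathcal P$ that is chosen without knowledge of $f$. It *fails with probability $\eta$ at factor $c$* if, for some $p\in\mathcal P$ and some $f$ for which $\varphi$ enables $(\varepsilon,\delta)$-learning, its output $q$ satisfies $\Pr(d_f(p,q)>c\varepsilon)\ge\eta$.

**Theorem 3.** *Let $c>0$. In each case below, there is a finite model with the stated property in which every plug-in rule fails with probability $\eta$ at factor $c$.*

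| | Property | Range | $\eta$ |
|---|---|---|---|
| (a) | at most $m$ patterns | $m\ge3$ | $\min\{1,\sqrt m\,\delta\}/5$ |
| (b) | Shtarkov sum at most $S$ | $4\le S\le1/\delta$ | $S\delta/4$ |
| (c) | $(m,0)$-typical | $(m-1)\delta\le1$ | $(m-1)\delta/2$ |
| (d) | Shtarkov sum at most $S$ | $4\le S\le1/\delta$, $c<4$ | $\sqrt{S\delta}/6$ |
| (e) | $N_\delta(\Phi)\le2$ | $\delta\le1/4$, $c<4$ | $1/8$ |
| (f) | one pattern | $c<2$ | $1/2$ |

For models with $m$ patterns, the optimal worst-case failure probability is therefore $\Theta(\min\{1,\sqrt m\,\delta\})$ at every factor $c\ge2$, and CML attains it. Without coarsening, the order is $\min\{1,m\delta\}$, as Section 6.3 shows.

In terms of the Shtarkov sum, the optimum is $\Theta(\sqrt{S\delta})$ for $2\le c<4$ and $\Theta(S\delta)$ for $c\ge16$. We do not determine it for $4\le c<16$.

Part (c) explains the role of the blocks. If nothing is known about how the typical sets of different distributions relate, no plug-in rule improves the order of Lemma 1.

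### 2.3. CML Estimators

**General models.** Section 7 shows that for any i.i.d. model, a Hellinger packing number can replace $m$. It also treats hidden Markov models and profiles.

**Structured distributions.** For classes with essentially $s$ crossings, the CML estimators of Hao and Orlitsky (2021) use $\tilde O(s/\varepsilon^3)$ observations. Section 8 gives compressors with the optimal dependence $1/\varepsilon^2$, up to a logarithm when no pilot sample is used.

## 3. Preliminaries

**Conventions.** Logarithms are natural and $[k]:=\{1,\dots,k\}$. Singletons, blocks and all sets over which we optimize are measurable, as are the maps $u\mapsto d(f(q),\mathcal A(u))$. If a failure event is not measurable, our bounds hold for its outer probability. As in Lemma 1, we assume that likelihood maximizers exist. Ties are broken by any fixed rule.

**Shtarkov measure.** Explicitly, $\mu(B)=\sup\sum_i q_i(B_i)$, where the supremum is over finite partitions $(B_i)$ of $B$ and members $q_i\in\mathcal P$. This set function is superadditive on disjoint sets and countably subadditive, so it is a measure.

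**Good patterns.** Suppose that $\mathcal A$ achieves $(\varepsilon,\delta)$-learning of $f$, and define
$$G_p:=\{u\in\Phi:d(f(p),\mathcal A(u))\le\varepsilon\}.$$
The next observation underlies the argument of Acharya et al. (2017a).

**Lemma 2.** *We have $p(G_p^c)\le\delta$. If $d_f(p,q)>2\varepsilon$, then $q(G_p)\le\delta$, so $p$ and $q$ are separated.*

*Proof.* The first claim is the definition of learning. For the second, the triangle inequality gives $G_p\subseteq G_q^c$. ∎

**VC inequality.** For a signed measure $\nu$ on the line, let $\|\nu\|_{(s)}$ be the supremum of $|\nu(A)|$ over unions $A$ of at most $s$ intervals.

**Lemma 3** (Devroye and Lugosi, 2001; Acharya et al., 2017b). *There is an absolute constant $K_0$ such that for $n\ge K_0(s+\log(1/\delta))/\varepsilon^2$, the empirical distribution $\hat x$ of $n$ independent draws from any $q$ satisfies $\Pr(\|\hat x-q\|_{(s)}>\varepsilon)\le\delta$.*

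## 4. Greedy Compression

This section proves Theorem 1. We partition each block separately, and show that
$$\Pr\big(\varphi(Z)\in B,\ d_f(p,p_\psi)>2\varepsilon\big)\le\delta\min\Big\{|B|,\ 11\sqrt{m_\delta(B)}\Big\}.\tag{2}$$
Summing over $B\in\mathcal T$ and adding $\gamma$ then gives the theorem.

If the minimum in (2) is infinite, any partition will do. If it is finite and equals $|B|$, split $B$ into singletons and argue as for Lemma 1. A pattern $u$ with $p(\{u\})>\delta$ lies in $G_p$, and its CML estimate $q$ satisfies $q(G_p)\ge q(\{u\})>\delta$. By Lemma 2, this estimate is accurate. The other patterns in $B$ have total probability at most $|B|\delta$.

It remains to achieve the bound $11\eta$, where
$$\eta:=\delta\sqrt{m_\delta(B)}<\infty .$$
If $\eta=0$, then $p(B)=0$. We therefore assume $\eta>0$.

### 4.1. Compressor

Each heavy pattern in $B$ forms its own cell. The remaining set $L:=B\setminus H$ satisfies
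$$\delta\,\mu(L)\le\eta^2.\tag{3}$$

We partition $L$ by repeatedly removing a set on which some distribution is both massive and dense, in the spirit of density-increment arguments in combinatorics. For $D\subseteq L$, define
$$v(D):=\sup\left\{\sqrt{\frac{q(C)^3}{\mu(C)}}\ :\ q\in\mathcal P,\ C\subseteq D,\ \mu(C)>0\right\},$$
with $\sup\emptyset=0$. Since $q(C)\le\mu(C)$, each term is at most $q(C)$, and so $v(D)\le1$. Moreover,
$$q(C)^3\le v(D)^2\,\mu(C)\qquad\text{for all }q\in\mathcal P,\ C\subseteq D.\tag{4}$$

Start with $L_1:=L$, and write $v_j:=v(L_j)$. While $v_j>0$, choose $q_j\in\mathcal P$ and a cell $C_j\subseteq L_j$ with $\mu(C_j)>0$ and
$$\frac{q_j(C_j)^3}{\mu(C_j)}\ge\Big(1-\frac\delta8\Big)v_j^2.\tag{5}$$
Then set $L_{j+1}:=L_j\setminus C_j$.

By (5) and $q_j\le\mu$,
$$\mu(C_j)\ge q_j(C_j)\ge\tfrac78\,v_j.\tag{6}$$
The cells are disjoint and $\mu(L)<\infty$, so either the process stops or $v_j\to0$. In both cases, (4) shows that the part of $L$ never removed has probability zero under every $q\in\mathcal P$. We make it one more cell.

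### 4.2. CML Estimator

The cells are chosen so that every likelihood maximizer is spread over its whole cell. If it neglected a large part, deleting that part would increase the ratio in (5) too much.

**Lemma 4.** *Let $q\in\mathcal P$ satisfy $q(C_j)\ge q_j(C_j)$, as does the CML estimate for $C_j$. Then every $E\subseteq C_j$ with $q(E)\le\delta$ satisfies*
$$\mu(E)\le\frac{4\delta}{v_j}\,\mu(C_j).$$

*Proof.* Put $a:=q(C_j)$, $x:=\mu(E)/\mu(C_j)$ and $y:=q(E)/a$. Both $x$ and $y$ lie in $[0,1]$. Applying (4) to $C_j\setminus E$, and then (5), gives
$$a^3(1-y)^3\le v_j^2\,\mu(C_j)(1-x)\le\frac{a^3(1-x)}{1-\delta/8}.$$
Hence
$$1-x\ge(1-\delta/8)(1-y)^3\ge1-\delta/8-3y.$$
By (6), $\frac78v_j\le a\le1$. Therefore
$$x\le\frac\delta8+\frac{3\delta}{a}\le\frac{25\delta}{8a}\le\frac{4\delta}{v_j}.\qquad∎$$

### 4.3. Guarantees of CML

Fix $p$ and $f$. Call a cell *bad* if its CML estimate $q$ has $d_f(p,q)>2\varepsilon$. Such an estimate satisfies $q(G_p)\le\delta$ by Lemma 2. We divide the patterns of $B$ into three categories.

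**Patterns outside $G_p$.** These have probability at most $\eta$. Indeed, if $m_\delta(B)\ge1$, then $p(G_p^c)\le\delta\le\eta$. Otherwise $B$ has no heavy pattern, and $p(B)\le\mu(B)=\delta\,m_\delta(B)\le\eta$.

**Heavy patterns in $G_p$.** The CML estimate $q$ for such a pattern $u$ has $q(G_p)\ge q(\{u\})>\delta$. Its cell is therefore not bad.

**Other patterns in $G_p$.** For each bad cell $C_j$, let $E_j:=C_j\cap G_p$. Lemma 4 gives
$$\mu(E_j)\le\frac{4\delta}{v_j}\,\mu(C_j).$$
Group these sets according to $v_j$. Let $U_0$ be the union of those with $v_j>2\eta$. For $k\ge1$, let $U_k$ be the union of those with
$$2\eta\cdot8^{-k}<v_j\le2\eta\cdot8^{1-k}.$$
Because the cells are disjoint, (3) yields, for all $k\ge0$,
$$\mu(U_k)\le\frac{4\delta\,\mu(L)}{2\eta\cdot8^{-k}}\le2\eta\cdot8^k.\tag{7}$$
In particular, $p(U_0)\le\mu(U_0)\le2\eta$.

For the later groups, we use the fact that $p$ was itself a candidate at every greedy step. Let $k\ge1$ index a nonempty group, and let $j$ be the smallest index in it. Then $U_k\subseteq L_j$. By (4) and (7),
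$$p(U_k)^3\le v_j^2\,\mu(U_k)\le\big(2\eta\cdot8^{1-k}\big)^2\cdot2\eta\cdot8^k=8^{3-k}\eta^3 .$$
Thus $p(U_k)\le2^{3-k}\eta$, and $\sum_{k\ge1}p(U_k)\le8\eta$.

**Summary.** The bad cells in $B$ have total probability at most $\eta+2\eta+8\eta=11\eta$. This proves (2) and Theorem 1. ∎

## 5. Compression by Hypothesis Selection

This section proves Theorem 2 and Corollary 2. The compressor runs a tournament of tests, a device that goes back to Le Cam (1973) and Birgé (1983). Here the contestants and tests are defined by separation alone, so one tournament serves all functionals.

### 5.1. Compressor

Fix a block $B$. Suppose that $\mathcal P_B$ is partitioned into classes $\mathcal P_1,\dots,\mathcal P_M$, with centers $h_i\in\mathcal P_i$.

Call distinct indices $i,j$ *rivals* if $\mathcal P_i$ and $\mathcal P_j$ are separated. For each pair of rivals, choose complementary sets $E_{ij}$ and $E_{ji}$ such that
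$$q(E_{ji})\le\delta\ \text{ for }q\in\mathcal P_i,\qquad q(E_{ij})\le\delta\ \text{ for }q\in\mathcal P_j .$$
Define
$$W_i:=B\cap\bigcap_{j\text{ a rival of }i}E_{ij},\qquad C_i:=W_i\setminus\bigcup_{l<i}W_l .$$
The cells are $C_1,\dots,C_M$ and the remainder of $B$.

### 5.2. Guarantees of CML

**Lemma 5.** *Suppose that $\varphi$ enables $(\varepsilon,\delta)$-learning of $f$, and that $d_f(q,h_i)\le\rho$ for all $i$ and all $q\in\mathcal P_i$. Then for every $p\in\mathcal P$, every $\beta$-approximate CML satisfies*
$$\Pr\big(\varphi(Z)\in B,\ d_f(p,\tilde p_\psi)>6\rho+4\varepsilon\big)\le M\delta/\beta .$$

*Proof.* We first show that if $i$ and $j$ are not rivals, then
$$d_f(h_i,h_j)\le2\rho+2\varepsilon.\tag{8}$$
Suppose (8) fails. The set $\{u:d(f(h_i),\mathcal A(u))\le\rho+\varepsilon\}$ then contains $G_q$ for every $q\in\mathcal P_i$ and is disjoint from $G_q$ for every $q\in\mathcal P_j$. It thus separates the two classes, a contradiction.

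If $p\notin\mathcal P_B$, then $p(B)\le\delta$ and the lemma holds. Let $p\in\mathcal P_i$.

**Unlikely patterns.** For each rival $j$ of $i$, discard $E_{ji}$. For every other index $l$, including $i$, discard $C_l$ if $p(C_l)\le\delta/\beta$. The total discarded probability is at most $M\delta/\beta$.

**Likely patterns.** Any remaining pattern of $B$ lies in $W_i$, and hence in some cell $C_l$. If $l$ were a rival of $i$, then $W_l$ and $W_i$ would be disjoint. So $l$ is not a rival of $i$, and $p(C_l)>\delta/\beta$.

The estimate $q$ for this cell satisfies $q(C_l)\ge\beta\,p(C_l)>\delta$. It therefore belongs to some class $\mathcal P_j$. The index $j$ is not a rival of $l$, since otherwise $q(C_l)\le q(E_{lj})\le\delta$. Using (8) twice,
$$d_f(p,q)\le d_f(p,h_i)+d_f(h_i,h_l)+d_f(h_l,h_j)+d_f(h_j,q)\le6\rho+4\varepsilon.\qquad∎$$

*Proof of Theorem 2.* Leave a block whole if $N_\delta(B)$ is zero or infinite. In the first case $p(B)\le\delta$, and in the second its term in the bound is infinite.

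For any other block, choose $M=N_\delta(B)$ pairwise separated centers in $\mathcal P_B$. By maximality, every other member of $\mathcal P_B$ is not separated from at least one center, and we assign it to the class of such a center. These choices do not involve $f$. By Lemma 2, Lemma 5 applies with $\rho=2\varepsilon$. Summing over $B\in\mathcal T$ and adding $\gamma$ completes the proof. ∎

The corollary follows from the familiar link between redundancy and the number of distinguishable distributions; see Acharya et al. (2012).

*Proof of Corollary 2.* Let $h_1,\dots,h_k$ be pairwise separated, with $(k-1)\delta\le1/2$. Choose complementary separating sets $E_{ij},E_{ji}$ as above. The sets $D_i:=\bigcap_{j\ne i}E_{ij}$ are disjoint, and $h_i(D_i)\ge1/2$.

It follows that $k/2\le S$. Fano's inequality also gives $\frac12\log k\le R+\log2$. Hence $k\le K:=\min\{2S,4e^{2R}\}$.

If $K\delta\le1/2$, a pairwise separated family of size $\lfloor K\rfloor+1$ would contradict this bound. Thus $N_\delta(\Phi)\le K$, and Theorem 2 applies. If $K\delta>1/2$, the claimed bound $2K\delta$ exceeds one. ∎

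## 6. Lower Bounds

This section proves Theorem 3. All functionals are real-valued, $d$ is the absolute difference, and $\varepsilon=1$. Except in part (f), $\varphi$ is the identity.

### 6.1. Pair Model

Let $(k-1)\delta\le1$. The patterns are the subsets of $[k]$ of size one or two. For $i\in[k]$, let $p_i$ put mass $\delta$ on each pair containing $i$, and the remaining mass on $\{i\}$.

Let $f_i$ equal $c+1$ at $p_i$ and $0$ elsewhere. Consider the algorithm that outputs $c+1$ if the pattern contains $i$, and $0$ otherwise. It never errs under $p_i$, and errs with probability $\delta$ under any other $p_j$. So each $f_i$ is $(1,\delta)$-learnable.

Under $p_i$, a plug-in rule is inaccurate for $f_i$ unless it outputs $p_i$. On pattern $\{i,j\}$, its probabilities of missing $p_i$ and of missing $p_j$ sum to at least one. The $k$ failure probabilities therefore sum to at least $\binom k2\delta$, and one of them is at least
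$$(k-1)\delta/2.\tag{9}$$

**Part (a).** Take the largest $k$ with $k(k+1)/2\le m$ and $(k-1)\delta\le1$. Then $k\ge2$. If $k\delta>1$, then (9) is at least $1/4$. Otherwise,
$$m<(k+1)(k+2)/2\le6(k-1)^2,$$
and (9) is at least $\sqrt m\,\delta/5$.

**Part (b).** Take $k=\lfloor S\rfloor$. A model with $k$ members has Shtarkov sum at most $k$, and $k-1\ge S/2$.

**Part (c).** Take $k=m$. Each $p_i$ is supported on at most $m$ patterns.

### 6.2. Grid Model

Let $k\delta\le1$. The patterns are the points of $[k]\times[k]$ and two further symbols $a$ and $b$. There are $2k$ distributions.

- The $i$th *row distribution* puts mass $\delta$ on each point of row $i$, and the rest on $a$.
- The $j$th *column distribution* puts mass $\delta$ on each point of column $j$, and the rest on $b$.

The Shtarkov sum is at most $2+k^2\delta$.

For row $i$, let $f$ equal $2$ at that row distribution, $0$ at the other row distributions, and $-2$ at every column distribution. Let $\mathcal A$ equal $1$ on row $i$ and at $a$, and $-1$ elsewhere. Under a row distribution, its error is always $1$. Under a column distribution, its error exceeds $1$ with probability $\delta$.

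Thus $f$ is $(1,\delta)$-learnable. When row $i$ is the truth, outputting any column distribution incurs error $4$. Define a functional for each column symmetrically.

Let $\alpha_{ij}$ be the probability that a given rule outputs a column distribution on pattern $(i,j)$. For $c<4$, the failure probability for row $i$ is at least $\delta\sum_j\alpha_{ij}$. For column $j$, it is at least $\delta\sum_i(1-\alpha_{ij})$. These $2k$ numbers sum to $k^2\delta$, so one is at least $k\delta/2$.

**Part (d).** Take $k=\lfloor\sqrt{S/(2\delta)}\rfloor$. Then $k\delta\le1$ and $2+k^2\delta\le S$. Also,
$$\frac{k\delta}{2}\ge\frac{\sqrt{S\delta}}{4\sqrt2}\ge\frac{\sqrt{S\delta}}6 .$$

**Part (e).** Take $k=\lfloor1/(2\delta)\rfloor$, so that $1/4\le k\delta\le1/2$. Any two row distributions share an atom of mass above $\delta$, as do any two column distributions. Hence $N_\delta(\Phi)\le2$.

### 6.3. Two Further Models

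**Part (f).** Take two distributions and a constant compressor. Let $f$ take the values $1$ and $-1$, and let $\mathcal A=0$. Under one of the two distributions, any rule incurs error $2$ with probability at least $1/2$. This completes the proof of Theorem 3. ∎

**Coarsening is necessary.** Take patterns $1,\dots,k,a,b$. Let $p$ put mass $\min\{\delta/2,1/k\}$ on each $i\in[k]$ and the rest on $a$. Let $q_i$ put mass $\delta$ on $i$ and the rest on $b$.

The functional that equals $c+1$ at $p$ and $0$ elsewhere is $(1,\delta)$-learnable by checking whether the pattern is $b$. On pattern $i$, however, $p_\varphi=q_i$. With $m=k+2$ patterns, the original estimator therefore fails with probability $\min\{1,(m-2)\delta/2\}$ at every factor $c$. For $k=\lceil2/\delta\rceil$, it fails with probability one, although $S\le5$.

## 7. General Models

**I.i.d. samples.** Let $\mathcal P$ be any collection of distributions, and let the pattern be an entire i.i.d. sample of size $n$. Write $h^2(p,q):=1-\int\sqrt{dp\,dq}$. Let $M(r)$ be the largest number of members of $\mathcal P$ at pairwise Hellinger distance at least $r$.

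**Corollary 3.** *Suppose that $r^2\le1/2$, $M(r)<\infty$ and $\delta\le\frac14e^{-4nr^2}$. There is a compressor $\psi$ with at most $M(r)+1$ values such that, for every $f$ that is $(\varepsilon,\delta)$-learnable from the full sample and every $p\in\mathcal P$,*
$$\Pr\big(d_f(p,p_\psi)>16\varepsilon\big)\le M(r)\,\delta .$$

*Proof.* Suppose that $E$ separates $p^n$ from $q^n$. The Cauchy–Schwarz inequality on $E$ and on $E^c$ gives
$$(1-h^2(p,q))^n\le2\sqrt\delta\le e^{-2nr^2}\le(1-r^2)^n .$$
Hence $h(p,q)\ge r$, and $N_\delta(\Phi)\le M(r)$. Apply Theorem 2 with one block. ∎

For a totally bounded model and $\delta=e^{-an}$ with $a>0$ fixed, $r$ can be held constant for all large $n$. The factor $M(r)$ then does not grow with $n$. By contrast, Lemma 1 gives no bound for a sample from a continuous distribution.

**Hidden Markov models.** Consider $n$ outputs of a hidden Markov model with $k$ states and $\ell$ symbols. The joint likelihood of states and outputs depends only on the initial state and the transition and emission counts. Each value of this statistic contributes at most one to the Shtarkov sum, and marginalizing the states cannot increase that sum. Therefore
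$$S\le k(n+1)^{k^2+k\ell}.$$
For fixed $k$ and $\ell$, Corollaries 1 and 2 lose only a polynomial factor in $n$. Applying Lemma 1 to the output sequence requires $m\ge(1-\gamma)\ell^n$, because the model contains the uniform distribution.

**Profiles.** Acharya et al. (2013) show that profiles of i.i.d. samples of size $n$ have $\log S=\tilde\Theta(n^{1/3})$. Corollaries 1 and 2 thus recover the $n^{1/3}$ threshold of Han and Shiragur (2021) from redundancy alone. This statement concerns a coarsened profile, and we claim nothing new about profile maximum likelihood itself.

## 8. Structured Distributions

Let $s\ge1$ and $\varepsilon\in(0,1)$. Following Hao and Orlitsky (2021), assume that every $p\in\mathcal P$ is within $\ell_1$-distance $\varepsilon$ of a distribution $p'$, and that each difference $p'-q'$ has at most $s$ sign changes. The domain is $\mathbb R$ or $[N]$ with $N\ge2$.

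Their Theorem 2 builds the compressor from an independent pilot sample and maximizes the likelihood conditional on it. It uses $\Theta(s\log(s/\varepsilon)/\varepsilon^3)$ observations. Their Theorem 3 works on $[N]$ without a pilot, and uses $\Theta(s\log N/\varepsilon^3)$ observations when $N\ge s/\varepsilon$.

**Theorem 4.** *Let $\delta<1/2$.*

1. *On $[N]$, with $n=O((s\log(N/\varepsilon)+\log(1/\delta))/\varepsilon^2)$ observations, there is a deterministic compressor $\psi$ with $\Pr(\|p-p_\psi\|_1>50\varepsilon)\le\delta$ for all $p\in\mathcal P$.*
2. *On either domain, with a sample and a pilot sample of size $n=O((s+\log(1/\delta))/\varepsilon^2)$, there is a compressor $\psi$ with $\Pr(\|p-p_\psi\|_1>12\varepsilon)\le2\delta$ for all $p\in\mathcal P$.*

The sample size in part 2 is the classical minimax one, which minimum-distance estimators attain (Devroye and Lugosi, 2001; Acharya et al., 2017b). The improvement here is in the guarantee for CML.

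Both parts use the inequality
$$\|p-q\|_1\le2\|p'-q'\|_{(s)}+2\varepsilon\le2\|p-q\|_{(s)}+4\varepsilon\qquad(p,q\in\mathcal P).\tag{10}$$
It holds because the total variation between $p'$ and $q'$ is attained on a union of at most $s$ intervals, and $\|p-p'\|_{(s)}\le\varepsilon/2$.

### 8.1. Discrete CML

Put $J:=\lfloor N/\varepsilon\rfloor$. Classify each $p\in\mathcal P$ by the set
$$\{(x,y)\in[N]\times[J]:p'(x)\ge y\varepsilon/N\}.$$
If $p$ and $q$ have the same set, then $\|p'-q'\|_1\le\varepsilon$. Each class therefore has $\ell_1$-diameter at most $3\varepsilon$.

These sets cannot shatter $s+2$ points. Shattered points must have distinct first coordinates, and realizing both alternating labelings would give some $p'-q'$ at least $s+1$ sign changes. By Sauer's lemma, the number of classes is $M\le(NJ+1)^{s+1}$.

Choose $n$ as in Lemma 3, with $\delta/M$ in place of $\delta$. Let $\mathcal A$ return a member of $\mathcal P$ within $\varepsilon$ of the empirical distribution in $\|\cdot\|_{(s)}$, or an arbitrary member if there is none. By (10), it achieves $(8\varepsilon,\delta/M)$-learning in $\ell_1$.

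Apply Lemma 5 at level $\delta/M$, with $B=\Phi$ and $\rho=3\varepsilon$. The resulting error is at most $18\varepsilon+32\varepsilon=50\varepsilon$, with probability at least $1-\delta$. This proves part 1.

### 8.2. CML with a Pilot Sample

Let $\hat x$ and $\hat y$ be the empirical distributions of the sample and the pilot. The compressor reports whether the sample belongs to
$$C:=\{x^n:\|\hat x-\hat y\|_{(s)}\le2\varepsilon\}.$$
Likelihoods of such neighborhoods appear in approximate Bayesian computation (Rubio and Johansen, 2013) and in the coarsened posteriors of Miller and Dunson (2019).

Choose $n$ as in Lemma 3. With probability at least $1-\delta$, the pilot satisfies $\|\hat y-p\|_{(s)}\le\varepsilon$. Given such a pilot, $p^n(C)\ge1-\delta>\delta$.

When $C$ is observed, the CML estimate $q$ thus has $q^n(C)>\delta$. By Lemma 3 applied to $q$, the set $C$ contains a sample with $\|\hat x-q\|_{(s)}\le\varepsilon$. Hence $\|p-q\|_{(s)}\le4\varepsilon$, and (10) gives $\|p-q\|_1\le12\varepsilon$. This proves part 2. ∎

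## Conclusion

Merging patterns before maximizing the likelihood reduces the competitive factor of CML from the number of patterns to the order of its square root. The accuracy remains $2\varepsilon$, the estimator remains independent of the functional, and no plug-in rule has a better worst-case order. Two questions remain open. One is the optimal dependence on the Shtarkov sum at accuracy factors between $4$ and $16$. The other is whether the coarsenings can be computed efficiently in large models.
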